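# Design-OPT: Near Instance-Optimal Hard-label Attacks on Piecewise-Linear Classifiers at Sublinear Query Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small an adversarial perturbation $N$ hard-label queries can find against a *given* classifier. We consider any fixed classifier with polyhedral decision regions that reads a fixed number of linear features of a $d$-dimensional input. The attacker has no prior on the directions of these features, distortion is measured in $\ell_2$, and $N\to\infty$ with $N=o(d)$. We define a number $R$ through a Gaussian design problem on the normals of the decision boundary. A single attack, told nothing about the classifier, reaches distortion $8R\sqrt{d/N}$. No attack reaches $R\sqrt{d/N}/(50\ln K)$, even if it knows the classifier up to rotation. Here $K$ bounds the number of convex pieces and the number of facets per piece. Consequently, averaging one sign per direction, the principle behind Sign-OPT, is near-optimal when the normals form a well-conditioned basis. At a wedge of angle $\alpha$, however, its query cost grows as $\alpha^{-2}$, while the optimal cost grows as $\ln(1/\alpha)$. The results are asymptotic, and our attack is not intended to be practical.

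## 1 Introduction

An adversarial attack searches for a small change of the input that alters a classifier's decision. In the hard-label setting, the attacker sees only the predicted label of each query. Such attacks are compared by plotting distortion against the number of queries. On high-resolution images, the budgets of most interest are well below the input dimension.

The OPT attack (Cheng et al., 2019) measures directional derivatives of the distance to the boundary by binary search. Sign-OPT (Cheng et al., 2020) keeps only their signs, which cost one query each, and is several times cheaper in experiments. Both analyses assume smoothness, although ReLU networks, trees and ensembles of linear filters have corners. This leaves two questions. What is the best query–distortion curve for a given classifier? When are signs enough to achieve it?

In this paper, we answer both questions up to a logarithmic factor. The setting is a fixed piecewise-linear classifier with hidden feature directions, and a budget $N\to\infty$ with $N=o(d)$. Our contributions are as follows.

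- **A formula for each classifier.** The best distortion is $R\sqrt{d/N}$, up to a factor $O(\log K)$ for a classifier with $K$ pieces. One attack achieves the upper bound for all classifiers. The lower bound holds even against attacks tailored to the shape of the classifier.
- **When signs suffice.** An idealized Sign-OPT is governed by an $\ell_1$ distance in the boundary normals. This distance is comparable to $R$ when the normals form a well-conditioned basis, and exponentially larger at sharp corners. There, no attack can avoid a logarithmic overhead like that of binary search.
- **A geometric tool.** The covariance that a standard Gaussian loses when conditioned on a polyhedron is a convex combination of projections onto spans of facet normals. This lets us bound arbitrary adaptive label queries by linear measurements.

## 2 Related Work

**Hard-label attacks.** Boundary attack (Brendel et al., 2018), OPT, Sign-OPT and HopSkipJump (Chen et al., 2020) probe the boundary in random directions. Ma et al. (2025) compute the expected alignment of the Sign-OPT estimator with the gradient. Fawzi et al. (2016) show that, for nearly flat boundaries, restriction to a random $N$-dimensional subspace inflates the distance to the boundary by about $\sqrt{d/N}$. The scaling $\sqrt{d/N}$ is therefore familiar. Our subject is its coefficient, which can be arbitrarily larger than the white-box distance.

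**Query complexity.** Lowd and Meek (2005) and Nelson et al. (2012) give polynomial-query evasion algorithms for linear and convex classes. Lee et al. (2018) optimize over a convex body with $\tilde O(d^2)$ membership queries. Tao et al. (2024) show that estimating the gradient direction of a smooth function takes $\Theta(d\log(1/\epsilon))$ comparisons. Głuch and Urbanke (2021) derive lower bounds from the randomness of training. These results concern classes or distributions of models. To our knowledge, no earlier result characterizes the optimal curve of an individual nonsmooth classifier.

**Techniques.** Our design problem resembles the Gaussian CEO problem (Oohama, 1998). The constants $\pi/2$ and $4/3$ in Proposition 3.2 also occur in one-bit mean estimation (Kipnis and Duchi, 2019). Lemma 2 is proved by the doubling method of Lieb (1990), which Nakamura and Tsuji (2024) applied to even log-concave functions. Its analogue for Gaussian likelihoods is a determinantal sampling identity of Mutný et al. (2020). Our attack uses subtractive dither (Schuchman, 1964), ridge leverage sampling (Alaoui and Mahoney, 2015), and enumeration in the style of Levin (1973).

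## 3 Proposed Method

Let $x_0\in\mathbb R^d$ be the input under attack. The classifier is
$$f(x_0+\delta)=F(U\delta),$$
where $U\in\mathbb R^{k\times d}$ has orthonormal rows. The attacker knows which labels count as adversarial and may query any $\delta\in\mathbb R^d$. No adversarial starting point is supplied.

A *flat patch* is a relatively open part of a hyperplane across which $F$ changes label. The unit normals $\nu_1,\nu_2,\dots$ of flat patches, taken up to sign, are the *boundary normals*.

**Assumption 1.** Up to boundaries, $\mathbb R^k$ is partitioned into at most $K$ full-dimensional convex polyhedra, called pieces, on each of which $F$ is constant. Each piece is defined by at most $K$ inequalities whose normals are boundary normals. The union $A$ of the closed adversarial pieces is nonempty, and $r=\operatorname{dist}(0,A)>0$.

Thus $K\ge2$, and $r$ is the white-box distortion. After discarding unused features, we may assume that the boundary normals span $\mathbb R^k$.

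Every classifier whose decision regions are finite unions of polyhedra satisfies the partition requirement: cut along all hyperplanes that contain a flat patch. This includes ReLU networks, although for them $K$ can be exponentially large. For a multiclass linear classifier, $K$ is the number of classes. If $A$ is an intersection of $M$ halfspaces and the label is binary, splitting by the first violated constraint gives $K\le M+1$.

**Assumption 2.** The function $F$ is fixed, $N\to\infty$, and $N/d\to0$.

Consider the probability that an $N$-query attack returns an adversarial $\delta$ with $\|\delta\|\le c\sqrt{d/N}$.

- The attack **attains** $c$ if this probability tends to 1 for every $U$.
- The value $c$ is **out of reach** for the attack if this probability tends to 0 for uniformly random $U$.

For a rotation-equivariant attack, the probability does not depend on $U$. Our lower bounds therefore apply to such attacks on each individual classifier.

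### 3.1 From single queries to measurements

Lemma 1 reduces the problem to the following *Gaussian game*. A hidden matrix $Z$ has independent $\mathcal N(0,I_k)$ columns. A query is a finitely supported vector $x$, and its answer is $F(Zx)$. The goal is to find $x$ with $Zx\in A$ and $N\|x\|^2\le c^2$. Labels on the boundaries of pieces do not matter, since a nonzero query hits them with probability zero.

Let $p$ lie in a flat patch with normal $\nu$. For small $\epsilon$, the label at $p+\epsilon(Zu-b\nu)$ reveals whether $\langle\nu,Zu\rangle>b$. We call this a *threshold query*. The case $b=0$ is the Sign-OPT oracle. Algorithm 2 will take care of locating the patches.

View a block of $m$ columns as a standard Gaussian vector $z\in\mathbb R^k\otimes\mathbb R^m$. Threshold queries then test $\langle a,z\rangle>b$ for vectors $a=\nu_j\otimes u$.

Suppose we have a prediction of $\langle a,z\rangle$ with mean squared error at most $\sigma^2$. Take a uniformly shifted grid of spacing $\sqrt{12}\,\sigma$. Walk from the prediction to the cell containing $\langle a,z\rangle$, and return the midpoint of that cell. The error is uniform with variance $\sigma^2$, and is independent of $z$ and of the past. The expected number of queries is at most $2+1/\sqrt{12}$. We call this *measuring $a$ at variance $\sigma^2$*.

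### 3.2 Design-OPT attack

A **design** with block size $m$ is a matrix
$$J=I+\sum_i\tau_i a_ia_i^\top,\qquad a_i=\nu_{j_i}\otimes u_i,\quad u_i\in\mathbb R^m\setminus\{0\},\quad\tau_i>0,$$
where the sum is finite and nonempty. It is the posterior precision of $z$ after each $\langle a_i,z\rangle$ is observed with Gaussian noise of variance $1/\tau_i$.

Let $\Gamma(J)$ be the sum of the $m$ diagonal $k\times k$ blocks of $I-J^{-1}$, so that
$$v^\top\Gamma(J)v=\operatorname{tr}\big[(vv^\top\otimes I)(I-J^{-1})\big].$$
This is the feature covariance that the design explains, and $\frac12\ln\det J$ is the information it uses. Define
$$R^2=\inf_{J:\ \Gamma(J)\succ0}\ \ln\det J\cdot\min_{y\in A}\,y^\top\Gamma(J)^{-1}y, \tag{1}$$
where the infimum ranges over all block sizes.

Algorithm 1 implements a design with $O(\ln\det J)$ threshold queries. Its first stage spends precision where the design requires it, as OPT does. Its second stage takes cheap, coarse readings, as Sign-OPT does.

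> **Algorithm 1: One block of Design-OPT**
>
> **Input:** a design $J=I+B$ with $\Gamma(J)\succ0$, and a target $y$. Put $\omega_i=a_i^\top J^{-1}a_i$.
>
> 1. Start with the estimate $\hat z=0$ and error covariance $C=I$. While some $i$ has $a_i^\top Ca_i>4\omega_i$, measure $a_i$ at variance $a_i^\top Ca_i$, and update $(\hat z,C)$ to the best linear estimate and its error covariance.
> 2. Select each $i$ independently with probability $\tau_i\omega_i$. Measure each selected $a_i$ at variance $4\omega_i$, and subtract $\langle a_i,\hat z\rangle$ to obtain $\rho_i$.
> 3. Set $\tilde z=J^{-1}\big(B\hat z+\sum_{i\text{ selected}}\rho_ia_i/\omega_i\big)$.
> 4. View $\tilde z$ as a $k\times m$ matrix and return $u=\tilde z^\top\Gamma(J)^{-1}y$.

The attacker knows neither the patches nor a good design, so we find them by enumeration. Split the coordinates into an infinite *shared* set and infinitely many others, from which fresh *private* blocks are drawn.

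A **recipe** is a finite decision tree with rational coin biases that makes at least one query on every run. Its queries are rational vectors supported on shared coordinates and one private block. Its output $u$ is a rational vector on that block. Given the shared columns, a recipe has

- *drift* $y=\mathbb E[Zu]$,
- *energy* $s=\mathbb E\|u\|^2$,
- *cost* $q$, the expected number of queries.

Fix an enumeration of all recipes.

> **Algorithm 2: Design-OPT attack**
>
> Let $T\le\ln N$ be maximal such that the first $T$ recipes have depth, block size and output norms at most $\ln N$. Every run uses a fresh block. Abort if the budget is exhausted.
>
> 1. Run each recipe $i\le T$ a total of $\lceil N^{3/4}\rceil$ times. Record the mean output $\bar u_i$ and the empirical energy $\hat s_i$ and cost $\hat q_i$. Query $\bar u_i$.
> 2. Among the recipes with adversarial $\bar u_i$, choose one minimizing $\hat q_i\hat s_i$. Run it $\lfloor(1-1/\ln N)N/\hat q_i\rfloor$ times, and let $x_*$ be the mean output.
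> 3. Query $x_*+N^{-1/4}\bar u_i$ for all $i\le T$, and return one that is adversarial.

**Theorem 3.1.** *Under Assumptions 1 and 2:*

*(a) Design-OPT, which uses no knowledge of $F$, $k$ or $K$, attains $8R$.*

*(b) The value $R/(50\ln K)$ is out of reach for every adaptive randomized attack, even one that knows $F$.*

The proof is in Appendix A.1. The main difficulty in (b) is that a query near a corner tests many facets at once. Charging for each facet separately would lose a factor $K$ in the number of queries.

### 3.3 Sign averaging

A *sign-averaging attack* returns a multiple of
$$\sum_{t\le N}w_t\operatorname{sign}\langle\nu_{j_t},z_t\rangle\,e_t.$$
Here $z_t$ is the $t$-th column, the weights $w_t$ are preset, and $j_t$ may depend on earlier columns. This idealizes Sign-OPT with orthogonal probes and vanishing smoothing. It leaves out the initial direction and the line search. Define
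$$\Lambda=\min\Big\{\|\lambda\|_1:\ \sum_j\lambda_j\nu_j\in A\Big\}.$$

**Proposition 3.2.** *Under Assumptions 1 and 2:*

*(a) $r\le R\le\Lambda$.*

*(b) Design-OPT attains every $c>\sqrt{\pi/2}\,\Lambda$. Every $c<\sqrt{\pi/2}\,\Lambda$ is out of reach for sign-averaging attacks.*

*(c) If $F$ has two labels, every $c<\sqrt{4/3}\,r$ is out of reach for all attacks.*

If a nearest adversarial point is parallel to a boundary normal, then $r=R=\Lambda$. For two labels, the sign-averaging constant is then within $9\%$ of optimal.

## 4 Results for Specific Classifiers

We now evaluate (1) at corners. The budget needed for a given distortion scales with the square of the attained constant. Proofs are in Appendix A.2.

### 4.1 Comparison between sign averaging and Design-OPT

**Theorem 4.1.** *Suppose there are exactly $k$ boundary normals, and their Gram matrix has least eigenvalue $\mu$. Then $\sqrt\mu\,\Lambda\le R\le\Lambda$.*

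For example, suppose the attacker must pass $k$ orthogonal linear filters, so that $A=\{y:y_j\ge b_j\text{ for all }j\}$ with every $b_j>0$. Then $r=\|b\|_2$, but $R=\Lambda=\|b\|_1$.

This example also shows that some loss in $K$ is necessary in Theorem 3.1(b). For equal margins, Design-OPT attains $O(R/\sqrt{\ln k})$.

### 4.2 Sharp corners

Let $k\ge2$ and $0<\alpha<1$. Let $e_0\in\mathbb R^k$ be a unit vector, and let $\xi_1,\dots,\xi_k$ be the unit vertices of a regular simplex centered at zero in $e_0^\perp$. Put
$$\nu_j=\alpha e_0+\sqrt{1-\alpha^2}\,\xi_j,\qquad A=\{y:\langle\nu_j,y\rangle\ge\alpha r\text{ for all }j\},\qquad\kappa=\frac{(k-1)\alpha^2}{1-\alpha^2}.$$
The label indicates membership in $A$, which is a cone with apex $re_0$.

**Theorem 4.2.** *For this classifier, $\Lambda=r/\alpha$. If $\alpha\ge k^{-1/2}$, then $R=\Lambda$. If $\alpha<k^{-1/2}$, then*
$$(k-1)\ln(1+1/\kappa)\le R^2/r^2\le2k\ln(1+1/\kappa).$$

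For a wedge ($k=2$) we have $K=3$, so Theorem 3.1 is tight up to an absolute constant. Relative to a flat boundary at the same distance, a thin wedge multiplies the optimal budget by $\Theta(\ln(1/\alpha))$. It multiplies the budget of sign averaging by $\alpha^{-2}$.

### 4.3 The power of blocks

Let $R_1$ be the value of (1) restricted to block size one. It corresponds to treating each random direction separately, with any precision on any facet.

**Theorem 4.3.** *For every $m\ge2$, there is a classifier with convex $A$ and $K=m^2+m+1$ for which $R_1^2\ge mR^2/9$.*

The gap is polynomial in $K$, so blocks cannot be removed from (1). The better design probes different facets along different, non-orthogonal directions.

## 5 Conclusion

For a fixed piecewise-linear classifier with hidden feature directions, one Gaussian design problem determines the optimal sublinear query–distortion curve up to a factor $O(\log K)$. It explains both the success of single signs and their failure at sharp corners.

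Three questions remain open. The worst-case loss of the formula lies between order $\sqrt{\log K}$ and order $\log K$. We have no general bound on the block size needed in (1). Finally, the enumeration in Design-OPT gives no useful bound on how large $N$ must be.

## References

- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
- W. Brendel, J. Rauber and M. Bethge. Decision-based adversarial attacks. ICLR, 2018.
- J. Chen, M. Jordan and M. Wainwright. HopSkipJumpAttack. IEEE S&P, 2020.
- M. Cheng, T. Le, P.-Y. Chen, J. Yi, H. Zhang and C.-J. Hsieh. Query-efficient hard-label black-box attack. ICLR, 2019.
- M. Cheng, S. Singh, P. Chen, P.-Y. Chen, S. Liu and C.-J. Hsieh. Sign-OPT. ICLR, 2020. arXiv:1909.10773.
- A. Fawzi, S.-M. Moosavi-Dezfooli and P. Frossard. Robustness of classifiers: from adversarial to random noise. NeurIPS, 2016.
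- G. Głuch and R. Urbanke. Query complexity of adversarial attacks. ICML, 2021.
- T. Jiang and Y. Ma. Distances between random orthogonal matrices and independent normals. Trans. AMS, 2019.
- A. Kipnis and J. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403, 2019.
- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
- L. Levin. Universal sequential search problems. Probl. Inf. Transm., 1973.
- E. Lieb. Gaussian kernels have only Gaussian maximizers. Invent. Math., 1990.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- D. Lowd and C. Meek. Adversarial learning. KDD, 2005.
- C. Ma, X. Xu, S. Cheng and Q. Xuan. Boosting ray search procedure of hard-label attacks with transfer-based priors. arXiv:2507.17577, 2025.
- M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. AISTATS, 2020.
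- S. Nakamura and H. Tsuji. A generalized Legendre duality and Gaussian saturation. Preprint, 2024.
- B. Nelson et al. Query strategies for evading convex-inducing classifiers. JMLR, 2012.
- Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. IEEE Trans. Inf. Theory, 1998.
- L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol., 1964.
- X. Tao, C. Zhang, H. Wang, Y. Zhang and T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454, 2024.

## A Appendix

### A.1 Proof of Theorem 3.1

Write $\gamma$ for the standard Gaussian measure and $P_W$ for the orthogonal projection onto $W$. Besides textbook facts, we use two published results.

- **(F1)** If $pq=o(d)$, then $\sqrt d$ times a $p\times q$ block of a Haar orthogonal $d\times d$ matrix is at total variation distance $o(1)$ from a standard Gaussian matrix (Jiang and Ma, 2019).
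- **(F2)** A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007, Lemma 5.5).

**Lemma 1.** *Under Assumption 2, an attack against uniformly random $U$ yields a strategy in the Gaussian game on $N+1$ columns. Conversely, a strategy in the Gaussian game yields an attack against every $U$. In both directions, the success probability at each $c$ changes by $o(1)$.*

**Proof of Lemma 1.** Apply Gram–Schmidt to the queries and the output, padding if necessary, to obtain orthonormal vectors $f_1,\dots,f_{N+1}$. Each $f_t$ is determined by the random seed and $Uf_1,\dots,Uf_{t-1}$. Given these, the law of $U$ is invariant under rotations that fix $f_1,\dots,f_{t-1}$. Hence $(Uf_t)_t$ is distributed as the first $N+1$ columns of $U$.

Put $z_t=\sqrt d\,Uf_t$ and $\delta=\sqrt d\sum_tx_tf_t$. Then $U\delta=Zx$ and $\|\delta\|=\sqrt d\,\|x\|$, and (F1) gives the first claim.

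The same Gram–Schmidt argument reduces any strategy in the Gaussian game to $N+1$ columns. Running it on a uniformly random frame in $\mathbb R^d$ gives the converse. ∎

**Lemma 2.** *Let $P=\{z\in\mathbb R^n:\langle a_i,z\rangle\ge b_i,\ i\le M\}$ have positive measure, and let $\Sigma$ be the covariance of $\gamma$ conditioned on $P$. Then $I-\Sigma$ is a convex combination of projections $P_W$, where each $W$ is spanned by a subset of the $a_i$.*

**Proof of Lemma 2.** We first treat symmetric polyhedra. For $s\in[0,\infty]^M$, let $E(s)=\{a_i:s_i=0\}^\perp$. Let $\mu_s$ be the standard Gaussian on $E(s)$ conditioned on $|\langle a_i,h\rangle|\le s_i$ for all $i$. Let $C(s)$ be its covariance.

*The map $C$ is continuous on the compact cube $[0,\infty]^M$.* Let $s'\to s$, and decompose $h=h_1+h_2$ along $E(s)$ and its orthogonal complement. First condition only on the $s'$-constraints whose indices have $s_i=0$. These involve only $h_2$, so $h_1$ remains standard Gaussian. Their normals span $E(s)^\perp$, so $h_2\to0$ uniformly. The indicator of the remaining constraints then converges almost surely to the indicator that $|\langle a_i,h_1\rangle|\le s_i$ for all $i$. This event has positive probability, and dominated convergence gives $C(s')\to C(s)$.

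*Doubling.* Draw $h,h'$ independently from $\mu_s$, and put $x=(h+h')/\sqrt2$ and $w=(h-h')/\sqrt2$. The pair $(x,w)$ is standard Gaussian on $E(s)^2$, conditioned on
$$|\langle a_i,x\rangle|+|\langle a_i,w\rangle|\le\sqrt2\,s_i\quad\text{for all }i.$$
Given $x$, the law of $w$ is therefore $\mu_{s(x)}$, where $s(x)_i=\sqrt2\,s_i-|\langle a_i,x\rangle|$. Since $\mathbb E\,ww^\top=C(s)$,
$$C(s)=\mathbb E\,C(s(x)). \tag{2}$$

Fix a symmetric matrix $\Pi$, and let $s$ maximize $\operatorname{tr}\Pi(I-C(s))$ on the cube. By (2), $s(x)$ is almost surely a maximizer. The origin lies in the support of $x$, so continuity shows that $\sqrt2\,s$ is a maximizer.

Iterating and passing to the limit gives a maximizer with all coordinates in $\{0,\infty\}$. At that point, $I-C$ is the projection onto $\operatorname{span}\{a_i:s_i=0\}$. Since $\Pi$ was arbitrary, separation shows that every $I-C(s)$ lies in the convex hull of the finitely many projections $P_W$.

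*General $P$.* Draw $z,z'$ independently from $\gamma$ conditioned on $P$. Given their midpoint $x$, the vector $(z-z')/\sqrt2$ has law $\mu_s$ with $s_i=\sqrt2(\langle a_i,x\rangle-b_i)$. Hence $\Sigma$ is an average of matrices $C(s)$. ∎

In particular, $\Sigma\preceq I$. The same holds for every exponential tilt of the conditioned Gaussian, since a tilt amounts to translating $P$. A Gaussian $X$ conditioned on a polyhedron therefore satisfies $\ln\mathbb Ee^{\langle t,X-\mathbb EX\rangle}\le\|t\|^2/2$. By Jensen's inequality, for every event $\mathcal E$,
$$\|\mathbb E[X\mid\mathcal E]-\mathbb EX\|^2\le2\ln(1/\Pr(\mathcal E)). \tag{3}$$

Projections correspond to noiseless measurements, whose information cost is infinite. The next lemma replaces them by designs of controlled cost. The idea is to represent each further bit of precision by an extra Gaussian coordinate.

**Lemma 3.** *Let $P$ and $\Sigma$ be as in Lemma 2, with all $a_i\ne0$. Let $\Pi\succeq0$ and $\phi\ge0$ satisfy*
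$$\operatorname{tr}\Pi(I-J^{-1})\le\phi\ln\det J$$
*for all $J=I+\sum_i\tau_ia_ia_i^\top$ with $\tau_i\ge0$. Then for $0<\eta\le1/4$,*
$$\operatorname{tr}\Pi(I-\Sigma)\le8\phi\ln(1/\eta)\big(\ln\det\Sigma^{-1}+33M\sqrt\eta\big).$$

**Proof of Lemma 3.** Let $z$ have law $\gamma$ conditioned on $P$. Put $s_i=\langle a_i,z\rangle-b_i\ge0$ and $\sigma_i^2=a_i^\top\Sigma a_i$. The law of $s_i$ is log-concave, so (F2) gives $\Pr(s_i\le t\sigma_i)\le t$ for $t\ge0$.

*Step 1: make the constraints noisy.* Fix an integer $D$. Add independent standard Gaussian coordinates $\xi_{ij}$ for $i\le M$ and $1\le j\le D$, with coordinate vectors $e_{ij}$. Define
$$p_j=\eta2^{-j},\qquad g_{ij}=1-p_j\xi_{ij},\qquad s_{il}=s_i-\sigma_i\sum_{j=l+1}^Dp_jg_{ij}\quad(0\le l\le D).$$
Then $\Pr(g_{ij}\le0)\le p_j$. Since $\mathbb E|g_{ij}|\le2$, also $\Pr(s_{il}\le0)\le2p_l$.

Let $S$ record the signs of all $g_{ij}$ and $s_{il}$. A Bernoulli($p$) variable has entropy at most $2\sqrt p$ nats. Summing the geometric series gives $H(S)\le15M\sqrt\eta$.

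Let $L_i$ be the least $l$ such that $s_{il}>0$ and $g_{ij}>0$ for all $j>l$. It exists almost surely, because $s_{iD}=s_i$. We have $\Pr(L_i>l)\le3p_l$, so $\mathbb EL_i\le6\eta$.

Each value of $S$ defines a polyhedron in the space of $(z,\xi)$. It is cut out by the sign conditions on all the $g_{ij}$ and on the $s_{il}$ with $l\le L_i$. Indeed, these conditions make $s_{il}$ positive and increasing in $l$ for $l\ge L_i$. So they imply the remaining conditions, including $z\in P$.

*Step 2: apply Lemma 2.* Let $\Sigma_S$ be the covariance of $(z,\xi)$ given $S$. Lemma 2 provides a random subspace $W$ with $I-\Sigma_S=\mathbb E[P_W\mid S]$. It has a basis chosen from the vectors
$$e_{ij}\qquad\text{and}\qquad a_i+\sigma_i\sum_{j>l}p_j^2e_{ij}\quad(l\le L_i).$$
Extend $\Pi$ by zero to the new coordinates. The law of total covariance and (3) give
$$\operatorname{tr}\Pi(I-\Sigma)\le\mathbb E\operatorname{tr}\Pi P_W,\qquad\mathbb E\dim W\le\operatorname{tr}(I-\Sigma)+2H(S). \tag{4}$$
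Put $V=\dim W+\sum_iL_i$. Since $\operatorname{tr}(I-\Sigma)\le\ln\det\Sigma^{-1}$ and $6\eta\le3\sqrt\eta$,
$$\mathbb EV\le\ln\det\Sigma^{-1}+33M\sqrt\eta. \tag{5}$$
This bound does not depend on $D$.

*Step 3: dominate $W$ by a design.* Call $i$ *active* if the basis contains a vector of the second kind with index $i$. Let $c_i$ count the vectors $e_{ij}$ in the basis.

For active $i$, let $j_i$ be the least $j\in(L_i,D]$ for which $e_{ij}$ is not in the basis. If it exists, call $i$ *regular*, and note that $j_i\le L_i+c_i+1$. Otherwise $L_i+c_i\ge D$, so at most $V/D$ active indices are irregular.

Let $W'$ be spanned by the vectors $a_i+\sigma_ip_{j_i}^2e_{ij_i}$ for regular $i$, together with every $e_{ij}$ other than these $e_{ij_i}$. Then $W$ lies in the sum of $W'$ and the span of the irregular $a_i$.

Observing a standard Gaussian along $W'$ measures each regular $\langle a_i,z\rangle$ with independent noise of variance $\sigma_i^2p_{j_i}^4$. Hence the $z$-block of $P_{W'}$ is $I-J^{-1}$, where
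$$J=I+\sum_{i\text{ regular}}\frac{a_ia_i^\top}{\sigma_i^2p_{j_i}^4}.$$
It follows that
$$\operatorname{tr}\Pi P_W\le\phi\ln\det J+\|\Pi\|\,V/D. \tag{6}$$

*Step 4: bound the cost.* In the definition of $J$, replace $I$ by the larger matrix $\Sigma^{-1}$, and add the rank-one terms one at a time. The matrix determinant lemma gives
$$\ln\det J\le\ln\det\Sigma^{-1}+\sum_{i\text{ regular}}\ln(1+p_{j_i}^{-4}).$$
Each summand is at most $7\ln(1/\eta)(1+L_i+c_i)$. The number of active indices plus $\sum_ic_i$ is at most $\dim W$. So the sum is at most $7\ln(1/\eta)V$. Combine this with (4)–(6), and let $D\to\infty$. ∎

**Lemma 4.** *For each adversarial piece $A'$, there is a vector $v$ with $\langle v,y\rangle\ge1$ on $A'$ and*
$$v^\top\Gamma(J)v\le3R^{-2}\ln\det J\quad\text{for every design }J.$$

**Proof of Lemma 4.** Let $\mathcal G$ be the closure of the set of matrices $\Gamma(J)/\ln\det J$. Its elements are positive semidefinite with trace at most one, so it is compact. Placing designs on disjoint blocks adds both $\Gamma$ and $\ln\det J$, so $\mathcal G$ is convex. It contains some $\Gamma_0\succ0$, because the normals span.

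Let $\mathcal V$ be the convex set of vectors $v$ with $\langle v,\cdot\rangle\ge1$ on $A'$. Given $\Gamma\in\mathcal G$, put $\Gamma'=(\Gamma+\Gamma_0)/2$, and let $y$ minimize $y^\top\Gamma'^{-1}y$ over $A'$. By (1) and continuity, this minimum is at least $R^2$.

First-order optimality shows that $v=\Gamma'^{-1}y/(y^\top\Gamma'^{-1}y)$ lies in $\mathcal V$. Moreover, $v^\top\Gamma v\le2v^\top\Gamma'v\le2R^{-2}$. The function $v^\top\Gamma v$ is convex in $v$ and linear in $\Gamma$. The minimax theorem therefore gives $\inf_{v\in\mathcal V}\max_{\Gamma\in\mathcal G}v^\top\Gamma v\le2R^{-2}$. ∎

**Proof of Theorem 3.1(b).** Suppose that along a subsequence some attack succeeds at $c$ with probability bounded away from zero. Apply Lemma 1, fix a seed that does at least as well as the average, and treat the output as query $N+1$. Write $z\in\mathbb R^n$ for the vectorized matrix $Z$, where $n=k(N+1)$.

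Record the piece in which each query lands. This partitions $\mathbb R^n$, up to null sets, into at most $K^{N+1}$ polyhedral cells. Each cell is defined by at most $K(N+1)$ inequalities, with normals of the form $\pm\nu_j\otimes x_t$.

For some adversarial piece $A'$, the event
$$\mathcal E=\{\text{the output }x\text{ satisfies }Zx\in A'\text{ and }N\|x\|^2\le c^2\}$$
has probability bounded away from zero. This event is a union of cells. Take $v$ from Lemma 4 and put $\Pi=vv^\top\otimes I$.

Let $P\subseteq\mathcal E$ be a cell, with mean $\bar z$ and covariance $\Sigma$. The output $x$ is constant on $P$, and $\langle v\otimes x,\bar z\rangle\ge1$. By Cauchy–Schwarz,
$$N/c^2\le\bar z^\top\Pi\bar z=\operatorname{tr}\Pi(I-\Sigma)+\mathbb E[z^\top\Pi z-\operatorname{tr}\Pi\mid P]. \tag{7}$$

The conditional law has differential entropy $\frac n2\ln(2\pi)+\frac12\mathbb E[\|z\|^2\mid P]+\ln\gamma(P)$. Gaussians maximize entropy at a given covariance, so
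$$\ln\det\Sigma^{-1}\le2\ln(1/\gamma(P))+\mathbb E[n-\|z\|^2\mid P]. \tag{8}$$

Now average over the cells, conditionally on $\mathcal E$. Under $\gamma$, the variables $z^\top\Pi z-\operatorname{tr}\Pi$ and $n-\|z\|^2$ have mean zero and variance $O(N)$. Their means given $\mathcal E$ are therefore $O(\sqrt N)$. By Jensen's inequality, the average of $\ln(1/\gamma(P))$ is at most $\ln(K^{N+1}/\gamma(\mathcal E))$.

Apply Lemma 3 with $\phi=3R^{-2}$ and $\eta=K^{-2}$. Then (7) and (8) give
$$\frac N{c^2}\le\frac{48\ln K}{R^2}\,(2\ln K+33)\,N+O(\sqrt N).$$
For $K\ge2$ we have $2\ln K+33\le50\ln K$. Hence $c^2\ge R^2/(2400\ln^2K)$, which excludes $c=R/(50\ln K)$. ∎

We turn to the upper bound.

**Lemma 5.** *Algorithm 1 has cost at most $7.5\ln\det J$, drift $y$, and energy at most $8\,y^\top\Gamma(J)^{-1}y$.*

**Proof of Lemma 5.** The sequence of matrices $C$ in stage 1 is deterministic. Each step adds $a_ia_i^\top/(a_i^\top Ca_i)$ to $C^{-1}$. This doubles $\det C^{-1}$ and increases $\operatorname{tr}(J^{-1}C^{-1})$ by at most $1/4$. After $t$ steps, concavity of $\ln\det$ gives
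$$t\ln2\le\ln\det J+\operatorname{tr}J^{-1}(C^{-1}-J)\le\ln\det J+t/4.$$
So $t\le2.26\ln\det J$.

In stage 2, each $\tau_i\omega_i$ is at most one, and $\sum_i\tau_i\omega_i=\operatorname{tr}(I-J^{-1})\le\ln\det J$. Each measurement costs at most $2.29$ queries in expectation. This proves the cost bound.

Put $G=J^{-1}B=I-J^{-1}$. Given $z$ and $\hat z$, the terms of stage 2 are independent, and $\tilde z$ has mean $Gz$. Also $\mathbb E\rho_i^2\le8\omega_i$. Therefore $\mathbb E\,z\tilde z^\top=G$, and
$$\mathbb E\,\tilde z\tilde z^\top\preceq G^2+8J^{-1}BJ^{-1}=G^2+8(G-G^2)\preceq8G.$$
Summing diagonal blocks gives $\mathbb E[Zu]=y$ and $\mathbb E\|u\|^2\le8\,y^\top\Gamma(J)^{-1}y$. ∎

We also use a *one-sign procedure*. Given $\lambda\ne0$, choose $j$ with probability $|\lambda_j|/\|\lambda\|_1$. On a single fresh column $z$, return
$$u=\sqrt{\pi/2}\,\|\lambda\|_1\operatorname{sign}(\lambda_j)\operatorname{sign}\langle\nu_j,z\rangle.$$
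Its cost is 1, its drift is $\sum_j\lambda_j\nu_j$, and its energy is $\frac\pi2\|\lambda\|_1^2$.

**Lemma 6.** *Suppose Algorithm 1 or the one-sign procedure has cost $q$, energy $s$, and drift in the interior of an adversarial piece. Then Design-OPT attains every $c>\sqrt{qs}$.*

**Proof of Lemma 6.** Condition on the shared columns. Almost surely, the first $k$ of them form an invertible matrix $Z_0$.

*Recipes approximate both procedures.* Averaging $L$ independent copies preserves the drift and the product $qs$. For large $L$, adding one dummy query is therefore negligible.

Next, stop with output zero after a large fixed number of queries, and project the output onto a large ball. This does not increase the cost. By dominated convergence, it changes the drift and energy arbitrarily little.

Replace each threshold query $\langle\nu,Zu\rangle>b$ by the label query
$$Z_0^{-1}(p-\epsilon b\nu)+\epsilon u,$$
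where $p$ lies in a flat patch with normal $\nu$, and the first term is placed on the shared coordinates. Ties have probability zero, so the answers agree with probability tending to one as $\epsilon\to0$.

Finally, discretize the grid shifts and round all data to rationals. Once the discrete outcomes are fixed, thresholds and outputs are continuous in the shifts, so the effect is again arbitrarily small.

Thus some recipe has its drift in the interior of an adversarial piece and has $qs=c_1^2<c^2$. Applying the same approximation to the one-sign procedure shows that the drifts of recipes are dense in $\mathbb R^k$.

*Selection.* The recipe just found is eventually among the first $T$. For each of the first $T$ recipes, the second moments of $Zu$, of $\|u\|^2$ and of the query count are polylogarithmic in $N$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all their averages in steps 1 and 2 are within $N^{-1/3}$ of their means.

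On this event the budget is respected, and the chosen recipe $i_*$ has $qs\le c_1^2+o(1)$. Outputs on different blocks are orthogonal, so $N\|x_*\|^2\le c_1^2+o(1)$. The point $y_*=Z\bar u_{i_*}$ lies in some adversarial piece $A'$, and $\|Zx_*-y_*\|\le2N^{-1/3}$.

*Repair.* The queries and $x_*$ span at most $N+1$ dimensions. In their Gram–Schmidt frame, $Z$ is a Gaussian matrix, whose norm is at most $2\sqrt N$ with unconditional probability $1-o(1)$. So $y_*$ lies in a fixed bounded set.

Choose $\beta>0$ such that every adversarial piece contains a ball of radius $\beta$, and let $o$ be the center of this ball in $A'$. By density, a fixed finite list of recipes contains one, say $i$, whose drift is within $\beta/2$ of $o-y_*$. With $t=N^{-1/4}$,
$$Z(x_*+t\bar u_i)=(1-t)y_*+t(o+\zeta),\qquad\|\zeta\|\le\beta/2+o(1).$$
This point lies in the interior of $A'$, so step 3 finds an adversarial example. Every correction tried in step 3 has norm at most $N^{-5/8}\ln N=o(N^{-1/2})$. Hence the output satisfies $N\|x\|^2\le c^2$. ∎

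**Proof of Theorem 3.1(a).** The interiors of the adversarial pieces are dense in $A$. So we can choose a design $J$ and an interior target $y$ with
$$\ln\det J\cdot y^\top\Gamma(J)^{-1}y<\tfrac{64}{60}R^2.$$
Lemma 5 gives $qs<64R^2$. Lemmas 6 and 1 complete the proof. ∎

### A.2 Proofs for Sections 3.3 and 4

We repeatedly use the inequality $y^\top\Gamma^{-1}y\ge\langle v,y\rangle^2/(v^\top\Gamma v)$.

**Proof of Proposition 3.2.** (a) Since $\operatorname{tr}\Gamma(J)\le\ln\det J$, we have $R\ge r$.

For the other inequality, let $y=\sum_j\lambda_j\nu_j\in A$ and choose $w_j>|\lambda_j|$. Take $J=I+t\sum_jw_j\nu_j\nu_j^\top$. As $t\to0$, the product $\ln\det J\cdot y^\top\Gamma(J)^{-1}y$ tends to
$$\Big(\sum_jw_j\Big)\,y^\top\Big(\sum_jw_j\nu_j\nu_j^\top\Big)^{-1}y\le\Big(\sum_jw_j\Big)\sum_j\frac{\lambda_j^2}{w_j}.$$
Let $w_j\downarrow|\lambda_j|$ to obtain $R\le\Lambda$.

(b) The first claim is Lemma 6 for the one-sign procedure. For the second, the vectors
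$$\operatorname{sign}\langle\nu_{j_t},z_t\rangle\,z_t-\sqrt{2/\pi}\,\nu_{j_t}$$
are martingale differences with second moment at most $k$. Since $\|w\|_1\le\sqrt N\|w\|_2$, the output satisfies
$$Zx=\sum_j\lambda_j\nu_j+O_P(\|x\|),\qquad\|\lambda\|_1\le\sqrt{2N/\pi}\,\|x\|.$$
If $N\|x\|^2\le c^2$, the error is $o_P(1)$. It can be absorbed into $\lambda$, because the normals span. Success therefore requires $\Lambda\le\sqrt{2/\pi}\,c+o_P(1)$.

(c) Fix the seed, a unit vector $v$, and $t\in(\sqrt3/2,1)$. There are at most $2^N$ possible outputs in $\mathbb R^{N+1}$. Each has cosine at least $t$ with $Z^\top v$ with probability at most $(1-t^2)^{N/2}$. The union bound tends to zero, and $\|Z^\top v\|=(1+o_P(1))\sqrt N$.

Taking finite nets of $v$ and letting $t\downarrow\sqrt3/2$ gives $\|Zx\|\le(1+o_P(1))\sqrt{3N/4}\,\|x\|$. Success requires $\|Zx\|\ge r$. ∎

For the next two proofs, let $V$ be the $k\times k$ matrix with rows $\nu_j$, and let $G=VV^\top$. Every design has the form
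$$J=I+(V^\top\otimes I)\,T\,(V\otimes I),\qquad T=\operatorname{diag}(T_1,\dots,T_k),$$
where each $T_j$ is a positive semidefinite $m\times m$ matrix.

**Proof of Theorem 4.1.** Let $y=\sum_j\lambda_j\nu_j\in A$. Choose $v$ with $\langle\nu_j,v\rangle=\operatorname{sign}\lambda_j$, so that $\langle v,y\rangle\ge\Lambda$. The Woodbury identity and $G\succeq\mu I$ give
$$I-J^{-1}\preceq(V^\top\otimes I)\,T(I+\mu T)^{-1}(V\otimes I).$$
Hence
$$v^\top\Gamma(J)v\le\operatorname{tr}T(I+\mu T)^{-1}\le\mu^{-1}\ln\det(I+\mu T)\le\mu^{-1}\ln\det J.$$
Thus $R^2\ge\mu\Lambda^2$. The upper bound is Proposition 3.2(a). ∎

To verify the remark on equal margins $b_j=b$, let $k\ge3$ and choose $t$ with $\Pr(\mathcal N(0,1)<-t)=1/k$. For a fresh column $z$, a query at $b\mathbf 1+\epsilon(z+t\mathbf 1)$ returns $\chi=\mathbf 1\{\min_jz_j\ge-t\}$. By Mills' inequality, the coordinates of $\mathbb E[\chi z]$ all equal a number at least $t/(ek)$.

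Returning $u=3kb\chi/t$ therefore gives an interior drift, with cost 1 and energy at most $(3R/t)^2$. The proof of Lemma 6 applies with the apex in place of a patch, and $t\sim\sqrt{2\ln k}$.

**Proof of Theorem 4.2.** Averaging the constraints gives $\langle e_0,y\rangle\ge r$ on $A$. Together with $re_0=\frac r{k\alpha}\sum_j\nu_j$, this gives $\Lambda=r/\alpha$.

Put $\beta=k(1-\alpha^2)/(k-1)$ and $o=\mathbf 1/\sqrt k$. Then $\beta G^{-1}=I+(\kappa^{-1}-1)oo^\top$. Define $S_j=(I+\beta T_j)^{-1}$ and $\bar S=\frac1k\sum_jS_j$. In the coordinates $(V\otimes I)z$, the posterior precision is
$$G^{-1}\otimes I+T=\beta^{-1}\big[\operatorname{diag}(S_j^{-1})+(\kappa^{-1}-1)\,oo^\top\otimes I\big].$$
The determinant lemma and the Woodbury identity yield
$$\det J=\frac{\det(\kappa I+(1-\kappa)\bar S)}{\prod_j\det S_j},\qquad e_0^\top\Gamma(J)e_0=\operatorname{tr}\Big[I-\big(I+\kappa(\bar S^{-1}-I)\big)^{-1}\Big].$$

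By concavity, $\prod_j\det S_j\le(\det\bar S)^k$. Write the eigenvalues of $\bar S$ as $1/(1+t)$ and sum over them. This gives
$$\frac{R^2}{r^2}\ge\inf_{t>0}\Big(1+\frac1{\kappa t}\Big)\big[(k-1)\ln(1+t)+\ln(1+\kappa t)\big]. \tag{9}$$
Equality holds, by taking $m=1$, all $T_j=t/\beta$, and $y=re_0$.

If $\alpha\ge k^{-1/2}$, then $\kappa\ge1$ and $\kappa\ln(1+t)\ge\ln(1+\kappa t)\ge\kappa t/(1+\kappa t)$. So (9) is at least $1+(k-1)/\kappa=\alpha^{-2}$, and $R=\Lambda$.

If $\kappa<1$, the choice $t=1/\kappa$ gives the upper bound. The lower bound follows from
$$\Big(1+\frac1{\kappa t}\Big)\ln(1+t)\ge\ln(1+1/\kappa).$$
This is immediate for $t\ge1/\kappa$. For $t<1/\kappa$, it holds because $\ln(1+t)/t$ is decreasing. ∎

**Proof of Theorem 4.3.** Let $\ell=m(m+1)/2$. Take $\ell$ vectors in $\mathbb R^m$ whose outer products form a basis of the symmetric matrices and sum to $I/2$. Duplicate each vector, perturb slightly and generically, and apply a linear map to restore the total sum. We obtain $q_1,\dots,q_{2\ell}$ with three properties:

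1. $\sum_jq_jq_j^\top=I$.
2. Any $\ell$ of the outer products form a basis.
3. After deleting any one of them, $I$ lies in the interior of the cone generated by the rest.

Let $Y=\{w\in\mathbb R^{2\ell}:\sum_jw_jq_jq_j^\top=0\}$. By property 2, any $\ell$ coordinates form a coordinate system on $Y$. On the feature space $\mathbb Re_0\oplus Y$, define unnormalized normals by $\langle\nu_j,y\rangle=w_j+\alpha y_0$ for $y=(y_0,w)$. Normalization does not affect (1). Then
$$\sum_j\langle\nu_j,y\rangle\,q_jq_j^\top=\alpha y_0I. \tag{10}$$

Let the label indicate membership in $A=\{y:\langle\nu_j,y\rangle\ge\alpha\text{ for all }j\}$. We have $e_0\in A$, and taking traces in (10) shows that $y_0\ge1$ on $A$.

By property 3, $I$ is a combination of the outer products in which any chosen coefficient is negative and all the others are positive. These coefficients are the values $\langle\nu_j,y-e_0\rangle$ for some $y$. So every constraint is irredundant, and every $\nu_j$ is a boundary normal.

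Below, $\alpha\to0$, and $c,C$ denote positive constants that depend only on the $q_j$.

*Block size $m$.* Observe $O_j=\langle\nu_j,Zq_j\rangle$ plus Gaussian noise of variance $\alpha^2$, for each $j$. By (10) and property 1,
$$\sum_jO_jq_j=\alpha(Z^\top e_0+\xi),$$
where $\xi\sim\mathcal N(0,I_m)$ is independent of $Z$. Hence $\Gamma(J)\succeq\frac m2e_0e_0^\top$. Also $\Gamma(J)\succ0$, because the normals span, and $\ln\det J\le2\ell\ln(1+C/\alpha^2)$. Taking $y=e_0$ gives
$$R^2\le(8+o(1))\,\frac\ell m\ln(1/\alpha).$$

*Block size one.* Write $J=I+\sum_j\tau_j\nu_j\nu_j^\top$. Order the precisions as $\tau_1\ge\tau_2\ge\cdots$, and put $t=\tau_{\ell+1}$. We have
$$g:=e_0^\top\Gamma(J)e_0=\min_x\Big\{\|e_0-x\|^2+\sum_j\tau_j\langle\nu_j,x\rangle^2\Big\}\le1.$$
Taking $x=e_0$ gives $g\le C\alpha^2\tau_1$. Taking $x=(1,w)$ with $w_1=\dots=w_\ell=-\alpha$ gives $g\le C\alpha^2(1+t)$.

Since $J\succeq I$, compressing $J$ to $Y$ gives both $\ln\det J\ge\ell\ln(1+ct)$ and $\ln\det J\ge\ln(1+c\tau_1)$. There are two cases.

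- If $t\ge1/\alpha$, then $(\ln\det J)/g\ge\ell\ln(c/\alpha)$.
- If $t<1/\alpha$, then $g\le C\alpha\min(1,\tau_1)$, so $(\ln\det J)/g\ge c/\alpha$.

Since $y_0\ge1$ on $A$, it follows that $R_1^2\ge(1-o(1))\,\ell\ln(1/\alpha)$. For sufficiently small $\alpha$, we obtain $R_1^2\ge mR^2/9$, with $K=2\ell+1=m^2+m+1$. ∎
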